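# Structure-Preserving Diffusion Is as Hard as Stable Canonicalization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Diffusion models for symmetric data are usually built so that every intermediate distribution shares the symmetry. Lu, Szabados and Yu characterized the drifts with this property and implemented them for small finite groups. This paper determines the groups to which efficient implementations can extend. For noise levels that are at least inverse polynomial, structure-preserving diffusions can be built in polynomial time for all smoothed, samplable invariant targets if and only if the group has an efficient, noise-stable canonicalization. Necessity holds for every architecture and path of marginals, even when the drift is neither equivariant nor continuous. All permutation groups meet the condition. Under the Learning With Errors assumption, the cyclic group generated by one random rotation does not: small structure-preserving models exist, but they cannot be found. For drifts with one hidden layer we also obtain a sharp unconditional bound. Preserving the alternating group can require total weight $n!/n^{n/2}$, up to polynomial factors, where a symmetry-breaking diffusion needs only polynomial weight.

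## 1 INTRODUCTION

Diffusion models generate data by running a stochastic differential equation (SDE) from Gaussian noise (Song et al., 2021). The distributions of molecules, graphs and tissue images are invariant under groups of transformations. The usual way to respect such a symmetry is to maintain it throughout generation.

Lu et al. (2025) call the resulting models structure-preserving diffusion models (SPDMs). They characterize them for any group of linear isometries: the drift must be equivariant up to a vector field that leaves the current marginal unchanged. Their implementations cover much less than their theory. Frame averaging calls the network once per group element, and their experiments use groups of order at most eight. To make individual trajectories equivariant, they also align the noise by a hand-made rule that reads off an orientation. One could hope to reach much larger groups, perhaps by using the non-equivariant drifts that the characterization allows.

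This paper determines how far that can go. We prove that an orientation rule is unavoidable. An efficient SPDM that generates noisy group elements can be turned into an efficient, stable canonicalization. Conversely, such a canonicalization gives efficient equivariant models for all smoothed, samplable invariant targets.

We then exhibit two sharp consequences of structure preservation. For a random cyclic group of rotations, under a standard lattice assumption, every SPDM that can be found efficiently outputs signals with nearly independent uniform phases. For the alternating group, we determine the weight that a shallow SPDM needs, up to polynomial factors. In both cases a small one-hidden-layer drift generates the same target if it may break the symmetry on the way.

## 2 RELATED WORK

Equivariant dynamics with an invariant prior have invariant marginals (Köhler et al., 2020). Equivariance can be imposed by frame averaging (Puny et al., 2022), stochastic symmetrization (Zhang et al., 2024) or canonicalization (Kaba et al., 2023). Ma et al. (2024) relate frames to canonical forms, and Dym et al. (2024) show that continuous canonical forms often do not exist. Zhou et al. (2026) argue that breaking symmetry improves the expressivity and training of diffusion models. These works do not give a lower bound for all processes with invariant marginals.

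The closest lower bounds are those of Montanari and Vu (2025). Under an information-computation conjecture, they give an easily sampled distribution whose denoising drift is intractable. They also note that a drift which abandons score matching can sample it. Hardness of the score therefore does not settle our question. Indeed, their example is permutation invariant, so our positive result supplies an efficient SPDM for its smoothed version. Connections between torus actions and lattice problems appear in Bürgisser et al. (2024). The alternating group is the hard example of Maron et al. (2019), and Abrahamsen and Lin (2023) study antisymmetrized shallow networks through determinants of plane waves.

Our lower bounds allow any forward process and any training objective. They combine the mimicking theorem of Brunick and Shreve (2013) with randomly shifted rounding, as used by Saks and Zhou (1999) and Impagliazzo et al. (2022).

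## 3 PRELIMINARY

### 3.1 Diffusion Processes and Their Cost

With time running in the direction of generation, a *model* is an SDE with Borel coefficients,

$$dx_t=f(x_t,t)\,dt+g(t)\,dw_t,\qquad x_0\sim N(0,I),\quad t\in[0,1].$$

Its marginals are $p_t$. It is *$K$-bounded* if $K\ge2$ is at least the dimension and

$$K^{-1}\le g(t)\le K,\qquad |f(x,t)|\le K(1+|x|),\qquad \mathbb E|x_t|^4\le K^4.$$

The usual reverse variance-preserving SDE has polynomial $K$ for data in a ball of polynomial radius, when stopped at inverse polynomial noise.

A $K$-bounded model is *$K$-efficient* if it comes with a randomized program that reads binary digits of $(x,t)$ and returns $f(x,t)$ and $g(t)$ within $\delta$, with probability $1-\delta$. Its running time is an arbitrary but fixed polynomial in $K$, $|x|$ and $1/\delta$.

### 3.2 Group Invariance and Stable Canonicalization

We consider families of compact groups $G\subset O(d)$. Each has a description, of length at least $d$, from which Haar samples can be drawn to polynomially many digits in polynomial time. Distances between $d\times d$ matrices are in operator norm, and TV denotes total variation distance.

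The state space is $\mathbb R^{d\times k}\times\mathbb R^L$. Matrices act on the first factor by left multiplication and fix the second. Some columns form the output, and all other coordinates are auxiliary. The *asymmetry* of a model is

$$\eta=\sup_{t,\ \kappa\in G}\mathrm{TV}(\kappa_\#p_t,\ p_t).$$

An *SPDM* is a model with $\eta=0$. This is the class characterized by Prop 1 of Lu et al. in the unconditional case.

**Definition 1.** A *stable canonicalization* is an algorithm $\mathrm{Can}$ with a random seed $\omega$, together with a radius $r>0$, having the following property for each $G$ and $\delta$. For every $Q\in O(d)$ and all rational matrices $Q_1,Q_2$ within $r$ of the orbit $GQ$, with probability at least $1-\delta$,

$$\mathrm{Can}(Q_1,\omega)=\mathrm{Can}(Q_2,\omega),\quad\text{and this matrix is within }\delta\text{ of }GQ.$$

The running time is polynomial in the input size and $1/\delta$. The quantity $1/r$ is polynomial in the description length of $G$ and $1/\delta$.

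All proofs are in Appx A.

**Lemma 1.** *Groups of coordinate permutations given by generators, and finite groups given by a list of elements, have stable canonicalizations.*

## 4 EFFICIENT STRUCTURE PRESERVING PROCESSES

Our main result is a necessary and sufficient condition.

**Proposition 1.** *For any family of groups, the following are equivalent.*

*(i) There is an algorithm for the following task. It receives $G$, numbers $R\ge1$ and $\sigma,\delta\in(0,1)$, and a circuit that samples a $G$-invariant law $\mu$ on the ball of radius $R$ within Wasserstein-1 distance $\delta\sigma$. With probability $1-\delta$, it returns a $K$-efficient SPDM whose output is within TV distance $\delta$ of $\mu*N(0,\sigma^2I)$. Its running time and $K$ are polynomial in the input size, $R$, $1/\sigma$ and $1/\delta$.*

*(ii) There is such an algorithm for the single case in which $\mu$ is the Haar measure of $G\subset\mathbb R^{d\times d}$.*

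*(iii) The family has a stable canonicalization.*

*When these conditions hold, the drift in (i) can be taken exactly equivariant.*

Thus non-equivariant drifts do not enlarge the class of tractable groups. By Lemma 1, that class contains all symmetries that permute pixels, points or vertices, however large the group.

For sufficiency, we canonicalize an auxiliary Gaussian matrix and draw a sample in the resulting orientation. Necessity is less direct. The drift may be discontinuous and non-equivariant, and nearby trajectories may separate exponentially fast. The next proposition overcomes these obstacles.

**Proposition 2.** *There is an absolute constant $C_0$ with the following property. Given a $K$-efficient model with $\eta\le(\delta/K)^{C_0}$, one can compute a seeded map $u(Q,\omega)$ in time $\mathrm{poly}(K/\delta)$, using Haar samples of $G$, such that for every $Q\in O(d)$:*

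*(a) the law of $Q\,u(Q,\omega)$ is within TV distance $\delta$ of $p_1$;*

*(b) for every matrix $Q'$ within $(\delta/K)^{C_0}$ of $GQ$, we have $u(Q',\omega)=u(Q,\omega)$ with probability at least $1-\delta$.*

Intuitively, $u$ simulates the model in the coordinate frame $Q$. Invariant marginals allow us to average the drift over $G$, and the noise allows us to smooth it. Frames in nearly the same orbit then see nearly the same drift. Rounding after each step removes the remaining discrepancy before it can grow.

## 5 LIMITS OF STRUCTURE PRESERVING MODELS

### 5.1 Arbitrary Architectures and a Cyclic Group

Let $N=n^2$ and $m=3N$. For $\theta\in(\mathbb R/\mathbb Z)^m$, let $\rho_\theta$ multiply coordinate $j$ of $\mathbb C^m=\mathbb R^{2m}$ by $e^{2\pi i\theta_j}$. These rotations form a torus $H$. Draw $a$ uniformly from $(2^{-N}\mathbb Z/\mathbb Z)^m$, and let $G_a$ be the cyclic group generated by $\rho_a$. It describes the shifts of a periodic signal with $m$ known frequencies. The target $\pi_a$ is the law of $\kappa\mathbf 1+z/n$, with $\kappa$ uniform in $G_a$ and $z$ standard Gaussian.

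**Assumption (LWE).** For each constant $c>0$, let $p=2^{\lceil c\log_2n\rceil}$. Take $B\in\mathbb Z_p^{m\times n}$ uniform, and let $s,e$ have independent discrete Gaussian entries of width $n$. No polynomial-time algorithm distinguishes $(B,Bs+e \bmod p)$ from uniform with non-negligible advantage.

This is the standard Learning With Errors assumption with polynomial modulus and short secret (Regev, 2009; Applebaum et al., 2009).

**Proposition 3.** *Fix $c>0$.*

*(a) From $a$ one can efficiently construct an $n^{O(1)}$-efficient model, with a one-hidden-layer ReLU drift, that generates $\pi_a$ within TV distance $n^{-c}$.*

*(b) Assume LWE. There is $c'$ such that every polynomial-time algorithm, given $a$, has negligible probability of returning an $n^c$-efficient model with $\eta\le n^{-c'}$ whose output is farther than $n^{-c}$ from all $H$-invariant laws. All $H$-invariant laws are at TV distance $1-e^{-\Omega(n^2)}$ from $\pi_a$.*

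*(c) For all but an exponentially small fraction of $a$, there exists an $n^{O(1)}$-efficient equivariant model that generates $\pi_a$ within TV distance $n^{-c}$.*

Part (b) covers every polynomial-time training procedure, since the algorithm can generate its own data. Whatever its target, the trained SPDM carries almost no phase information. Part (c) shows that (b) cannot be strengthened to a lower bound on network size.

### 5.2 One Hidden Layer and the Alternating Group

A drift has *weight at most $W$* if, at each time, it is a finite sum

$$f(x,t)=\sum_j c_j\,\phi_j(\langle w_j,x\rangle),\qquad |w_j|=1,\quad|\phi_j(u)|\le1+|u|,\quad\sum_j|c_j|\le W.$$

Here the $c_j$ are vectors, and the width and the Borel activations $\phi_j$ are arbitrary. Let $A_n$ permute the coordinates of $\mathbb R^n$, and set $v_j=j-(n+1)/2$. Let $\pi$ be the law of $\kappa v+z/n$, with $\kappa$ uniform in $A_n$. Put

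$$W_n=n!/n^{n/2}=|A_n|^{1/2-o(1)}.$$

**Proposition 4.** *There is an absolute constant $C$ such that the following hold for each fixed $c$ and all large $n$.*

*(a) Every $K$-bounded model with $\eta\le K^{-C}$ that generates $\pi$ within TV distance $1/3$ has weight at least $K^{-C}W_n$.*

*(b) An equivariant $n^{O(1)}$-bounded model of weight $n^{O(1)}W_n$ achieves error $n^{-c}$.*

*(c) Without the symmetry constraint, an $n^{O(1)}$-bounded model of weight $n^{O(1)}$ achieves error $n^{-c}$.*

The two bounds meet because the Fourier matrix attains equality in Hadamard's determinant inequality.

## 6 DISCUSSION

Structure preservation is possible for every compact group of isometries, but it is efficient for all samplable targets exactly when orientations can be chosen efficiently and stably. When they cannot, a diffusion may have to leave the invariant distributions in order to reach an invariant target. Generating without the constraint and then applying a random group element avoids this obstacle.

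## A PROOFS OF THE THEORETICAL RESULTS

We first analyze an averaged drift and prove Props 2 and 1. We then give two constructions and prove Props 3 and 4.

### A.1 Conventions and Tools

Write $A\lesssim B$ for $A\le K^CB$ with an absolute constant $C$. Our models are described in phases of unit length. Rescaling them to $[0,1]$ changes all bounds polynomially.

*Rounding with mesh $\gamma$* means moving to the nearest point of a uniformly shifted cubic grid. The error is uniform on a cube and independent of the input. With a common shift, two points round differently with probability at most their $\ell_1$ distance divided by $\gamma$.

We describe algorithms in exact arithmetic. They read digits or round only at random points whose coordinates, relative to the grid in question, have polynomially bounded densities. Polynomial precision therefore reproduces all discrete decisions, except with exponentially small probability.

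We use the bound $\mathrm{TV}(N(x,\sigma^2I),N(y,\sigma^2I))\le|x-y|/(2\sigma)$ and two facts.

**Fact 1** (Brunick and Shreve, 2013, Cor 3.7). Let $dy_t=\beta_t\,dt+g\,dw_t$, with $\beta$ adapted and $\mathbb E\int|\beta_t|dt<\infty$. There is a Borel $b$ with $b(y_t,t)=\mathbb E[\beta_t\mid y_t]$ for almost every $t$. Some weak solution of $d\hat y_t=b(\hat y_t,t)dt+g\,dw_t$ has the same marginals as $y$.

**Fact 2** (Girsanov and Pinsker; see Liptser and Shiryaev, 2001, Ch. 7). Let $y$ have drift $b(y_t,t)$, with $\mathbb E\int|b|^2dt<\infty$. Let $y'$ have the same initial law and coefficient $g$, and a nonanticipative drift $b'$ growing at most linearly in the running maximum. Then $y'$ is unique in law, and the path laws satisfy

$$\mathrm{TV}(y,y')^2\le\tfrac14\,\mathbb E\int_0^1 g^{-2}\,|b(y_t,t)-b'_t(y)|^2\,dt.$$

By uniqueness, an equivariant drift of linear growth preserves invariance.

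### A.2 The Averaged Drift

For $0<\varepsilon\le1$, with $\kappa$ Haar in $G$ and $z$ standard Gaussian, define

$$S_\varepsilon f(y,t)=\mathbb E\,\kappa^\top f(\kappa y+\varepsilon z,t).$$

The field $F=S_\varepsilon f$ is exactly equivariant. The growth bound and differentiation of the Gaussian density give

$$|F(y,t)|\lesssim1+|y|,\qquad\|\nabla F(y,t)\|\lesssim(1+|y|)/\varepsilon.\tag{1}$$

If $f$ is efficient, Monte Carlo sampling evaluates $F$ and its time integrals to inverse polynomial accuracy in polynomial time.

**Lemma 2.** *Translating $p_t$ by a vector of length $\tau$ changes it by $\lesssim\sqrt\tau$ in TV.*

*Proof.* Assume $\tau\le1$. Switch off the drift on $[\max(t-\tau,0),t]$. By Fact 2 this changes $p_t$ by $\lesssim\sqrt\tau$. The new law is a convolution with an isotropic Gaussian of variance at least $\tau/K^2$, which the prior supplies if $t<\tau$. The translation changes that law by at most $K\sqrt\tau$. ∎

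**Lemma 3.** *Put $\Delta=\eta+\sqrt\varepsilon$. There is a weak solution of $d\hat y_t=b(\hat y_t,t)dt+g\,dw_t$, started from $N(0,(1+\varepsilon^2)I)$, with*

$$\mathrm{TV}(\hat y_t,p_t)\lesssim\Delta,\qquad\mathbb E|\hat y_t|^4\lesssim1$$

*for all $t$. For almost every $t$,*

$$\mathbb E|b(\hat y_t,t)|^4\lesssim1,\qquad\mathbb E|b(\hat y_t,t)-F(\hat y_t,t)|^2\lesssim\sqrt\Delta.$$

*Proof.* Let $\theta=(\kappa,z)$ have law $\nu$ and be independent of the model. The process $y_t=\kappa^\top(x_t-\varepsilon z)$ is driven by the Brownian motion $\kappa^\top w$. Its drift is

$$\beta(\theta,y_t)=\kappa^\top f(\kappa y_t+\varepsilon z,t).$$

Apply Fact 1. The moment bounds follow from $K$-boundedness and Jensen's inequality.

By Lemma 2, the law of $y_t$ given $\theta$ is within $\lesssim\eta+\sqrt{\varepsilon|z|}$ of $p_t$. This gives the TV bound. It also shows that the joint law $P$ of $(\theta,y_t)$ is within $\lesssim\Delta$ of the product $P'$ of its marginals.

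Let $P_y$ be the law of $\theta$ given $y_t=y$. Then $b-F=\int\beta\,d(P_y-\nu)$. Two applications of Cauchy–Schwarz give

$$\mathbb E|b-F|^2\le2\int|\beta|^2\,d|P-P'|\le2\Big(\int|\beta|^4\,d(P+P')\Big)^{1/2}\big(2\,\mathrm{TV}(P,P')\big)^{1/2}\lesssim\sqrt\Delta.\qquad∎$$

### A.3 Proof of Proposition 2

**An ideal chain.** Let $M=\lceil\varepsilon^{-3}\rceil$ and $t_i=i/M$. Set

$$m_i(y)=\int_{t_i}^{t_{i+1}}F(y,t)\,dt,\qquad g_i^2=\int_{t_i}^{t_{i+1}}g(t)^2dt\ge\frac1{MK^2}.$$

Consider $y_{i+1}=y_i+m_i(y_i)+g_i\xi_i$, with $y_0\sim N(0,(1+\varepsilon^2)I)$ and independent standard Gaussians $\xi_i$. This chain is the SDE with drift $F(y_{t_i},t)$ on $[t_i,t_{i+1})$, observed at the grid times.

On that interval, Lemma 3 gives $\mathbb E|\hat y_t-\hat y_{t_i}|^4\lesssim M^{-2}$. By (1) and Cauchy–Schwarz,

$$\mathbb E|F(\hat y_t,t)-F(\hat y_{t_i},t)|^2\lesssim(M\varepsilon^2)^{-1}\le\varepsilon.$$

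Fact 2 now bounds the TV distance between the sequences $(y_i)$ and $(\hat y_{t_i})$ by $\lesssim\Delta^{1/4}$. Take $\varepsilon$ to be a sufficiently high power of $\delta/K$, and $C_0$ large. Then $y_M$ is within $\delta/4$ of $p_1$. Markov's inequality for $\hat y$ also gives a polynomial $R\ge1$ such that $\max_i|y_i|\le R$ with probability at least $1-\delta/4$.

**The algorithm.** Draw $u_0\sim N(0,(1+\varepsilon^2)I)$. At step $i$, stop and return zero if $|u_i|>R$. Otherwise compute estimates $\hat m$ of $m_i(Qu_i)$ and $\hat g$ of $g_i$, with error and failure probability at most $\alpha$. Set

$$u_{i+1}=\mathrm{round}\big(u_i+Q^\top\hat m+\hat g\,\xi_i\big),$$

using mesh $\gamma\ge\alpha$ and a fresh shift. Return $u_M$. The seed contains all randomness, with independent portions for each estimate, Gaussian and shift.

**Proof of (a).** Condition on the past, on accurate estimates and on the rounding error, which is independent of $\xi_i$. Then $Qu_{i+1}$ is Gaussian. Its mean and standard deviation differ from those of the ideal transition by $\lesssim\gamma$. Including the failure probability, the two transitions differ by $\lesssim\gamma\sqrt M$ in TV. Choose an inverse polynomial $\gamma$ for which the sum over all steps is at most $\delta/2$. Coupling the chains proves (a).

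**Proof of (b).** Let $\|Q'-\kappa Q\|\le r\le1$, and suppose both runs have the same $u_i$. If $|u_i|>R$, both return zero. Otherwise, equivariance gives

$$(\kappa Q)^\top m_i(\kappa Qu_i)=Q^\top m_i(Qu_i).$$

When the estimates are accurate, (1) shows that the two points being rounded differ by $\lesssim\alpha(1+|\xi_i|)+rR^2/\varepsilon$. The probability that the runs ever separate is therefore

$$\lesssim M(\alpha+rR^2/\varepsilon)/\gamma.$$

This is at most $\delta$ when $\alpha$ and $r$ are sufficiently high powers of $\delta/K$. ∎

### A.4 Proof of Proposition 1

Condition (ii) is a special case of (i).

**(ii) ⇒ (iii).** Build the SPDM with $\sigma=\delta^2/d$, including its construction coins in the seed. Let $U(Q,\omega)$ be the $d\times d$ output block of the map in Prop 2.

By Prop 2(a) and Markov's inequality, $QU$ is within $\delta$ of $G$ with probability $1-O(\delta)$. On this event, $U^\top$ is within $\delta$ of $GQ$. By Prop 2(b), inputs $Q_1,Q_2$ sufficiently near $GQ$ both return this same $U$ with probability $1-O(\delta)$. Take $\mathrm{Can}=U^\top$ and rescale $\delta$.

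**(iii) ⇒ (i).** Use $\mathrm{Can}$ with an accuracy $\tau$ to be chosen, and let $r\le\tau$ be its radius. The state is $(x,Z,s)$, where $x$ is the output, $Z\in\mathbb R^{d\times d}$, and $G$ fixes $s$. The signs of $s$ supply the seed $\omega$ and, separately, the input bits of the sampling circuit. Let $X$ be the circuit's output, projected onto the ball of radius $R$.

Let $\tilde Q(Z)$ be a rational approximation to the orthogonal polar factor of $Z$, computed from its leading digits. Define

$$Y(Z,s)=\tilde Q(Z)\,\mathrm{Can}(\tilde Q(Z),\omega)^\top X,$$

again projected onto that ball. The model has two phases:

1. The drift of $x$ is $(S_\varepsilon Y-x)/\tau$, the other drifts vanish, and $g=\varepsilon$.
2. All drifts vanish and $g=\sigma$.

This model is exactly equivariant. Since $|S_\varepsilon Y|\le R$, it is efficient with polynomial $K$ whenever $1/\varepsilon$ and $1/\tau$ are polynomial.

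Let $Q$ be the polar factor of $Z_0$, and take $\omega,X$ from $s_0$. Choose $\kappa_0\in G$ measurably so that $\kappa_0^\top Q$ is nearest to $\mathrm{Can}(\tilde Q(Z_0),\omega)$. This element is independent of $X$. As $\mu$ is invariant, $\kappa_0X$ is within Wasserstein-1 distance $\delta\sigma$ of $\mu$.

The least singular value of $Z_0$ is at least $\tau/\sqrt d$ with probability $1-O(\tau)$ (Edelman, 1988). A perturbation $E$ that keeps $Z_0$ invertible changes its polar factor by at most $2\|E\|_F/\sigma_{\min}(Z_0)$ (Li, 1995).

Fix $t$ in the first phase, and let $(\kappa,z,z')$ be the variables averaged in $S_\varepsilon Y$. For a sufficiently small inverse polynomial $\varepsilon$, the following hold with probability $1-O(\tau)$:

- The vectors $s_t+\varepsilon z'$ and $s_0$ have the same signs.
- The matrices $\tilde Q(Z_0)$ and $\tilde Q(\kappa Z_t+\varepsilon z)$ are within $r$ of $Q$ and $\kappa Q$, respectively.
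- These two matrices have the same canonical form, within $\tau$ of $\kappa_0^\top Q$. Definition 1 applies because they are independent of $\omega$.

On this event, $\kappa^\top Y(\kappa Z_t+\varepsilon z,s_t+\varepsilon z')$ is within $O(\tau R)$ of $\kappa_0X$. Otherwise it is within $2R$. Hence

$$\mathbb E|S_\varepsilon Y(Z_t,s_t)-\kappa_0X|=O(\tau R).$$

Solving the linear equation for $x$ gives, at the end of the first phase,

$$\mathbb E|x-\kappa_0X|=O\big(\tau R+(e^{-1/\tau}+\varepsilon)\sqrt{\dim x}\big).$$

Choose $\tau$, and then $\varepsilon$, to make this at most $\delta\sigma$. The second phase turns the total Wasserstein error $2\delta\sigma$ into TV error at most $\delta$. ∎

### A.5 Two Constructions

Call a polynomial-time map $k:\mathbb R^d\to G$ an *aligner* if the following holds for a standard Gaussian $y$ with probability $1-\delta$: we have $k(\kappa y')=\kappa k(y)$ for all $\kappa\in G$ and all $y'$ within an inverse polynomial distance of $y$.

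An aligner gives a stable canonicalization. Draw a Gaussian seed $z$, and round $k(Q_1z)^\top Q_1$ with mesh $\delta/d$. If $Q_1$ is within a small enough $r$ of $GQ$, this matrix is within $r$ of $k(Qz)^\top Q$ before rounding, with probability $1-O(\delta)$. Definition 1 follows from the properties of rounding.

*Proof of Lemma 1.* For a permutation group and $y$ with distinct entries, choose $k(y)$ to minimize $k^\top y$ lexicographically. A Schreier–Sims stabilizer chain computes it greedily in polynomial time. It is equivariant and depends only on the order of the entries. Gaussian entries are separated by $\delta/d^2$ with probability $1-O(\delta)$, so $k$ is an aligner.

For a listed group, round all matrices $\kappa Q_1$ on one shifted grid of mesh $\delta/d$ and return the least. The rounded lists for $Q_1$ and $Q_2$ agree as sets, except with probability $O(|G|d^3r/\delta)$. ∎

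**Lemma 4.** *Let $\kappa_1,\dots,\kappa_L\in SO(d)$, and let $b_i$ be independent fair bits. A one-hidden-layer ReLU model generates $\kappa_L^{b_L}\cdots\kappa_1^{b_1}v+\sigma z$ within TV distance $\delta$. Its width, weight and $K$ are polynomial in $d,L,|v|,1/\sigma,1/\delta$, for $\sigma\le1$.*

*Proof.* Write $\kappa_i=e^{\Omega_i}$, with $\Omega_i$ skew and $\|\Omega_i\|\le\pi$. Use driftless auxiliary coordinates $s_i$, whose initial signs give the bits $b_i$. Let $g=\tau^2$ until the last phase. First apply the drift $(v-x)/\tau$. In phase $i$, apply

$$\tfrac12\big[\mathrm{ReLU}(\Omega_ix+\tau^{-2}s_i\mathbf 1)-\mathrm{ReLU}(-\Omega_ix+\tau^{-2}s_i\mathbf 1)\big].$$

Finish with zero drift and $g=\sigma$.

The displayed drift equals $1_{\{s_i>0\}}\Omega_ix$ whenever $|s_i|\ge\tau$ and $|x|\le1/(\pi\tau)$. Compare with the linear process having drift $b_i\Omega_ix$ and the same noise. Rotations do not amplify errors, so that process reaches the required product with expected error $\tau^2\,\mathrm{poly}$. Both conditions hold along it, with unchanged signs, except with probability $\tau\,\mathrm{poly}$. On that event the processes coincide. An inverse polynomial $\tau$ gives the accuracy claim.

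For the moment bound, the displayed drift is $\Omega_ix/2$ plus a vector with entries bounded by $\tau^{-2}|s_i|/2$. The first term generates rotations, so each phase adds only a polynomial amount to the $L^4$ norm. ∎

### A.6 Proof of Proposition 3

**(a)** Apply Lemma 4 with $\kappa_i=\rho_{2^{i-1}a}$ for $1\le i\le N$.

**(b)** Put $\delta=n^{-c}/3$. Choose $c'$ so that Prop 2 applies, with radius $r=n^{-c'}$. Choose an LWE modulus $p\ge20n^3/r$. We may truncate the entries of $s,e$ at magnitude $n^2$, at negligible cost.

Given a challenge $(B,b)$, let the first $n$ base-$p$ digits of $a_j$ be $B_{j1},\dots,B_{jn}$, and draw its remaining bits uniformly. For large $n$ these digits fit within $N$ bits, and $a$ has the required law. This packing follows the dimension–modulus tradeoff of Brakerski et al. (2013).

Set $\theta=(b+U)/p$, with $U$ uniform in $[0,1)^m$. If $b$ is uniform, then $\rho_\theta$ is Haar in $H$ and independent of $a$. If $b=Bs+e$, put $k=\sum_is_ip^{i-1}$. Since $p^{i-1}a_j\in B_{ji}/p+[0,1/p)$ modulo one,

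$$\mathrm{dist}(\theta_j-ka_j,\mathbb Z)\le(|s|_1+|e_j|+1)/p\le3n^3/p.$$

Thus $\rho_\theta$ is within $r$ of $G_a$.

Run the proposed algorithm on $a$. For the returned model, let $\chi(h)$ indicate that $u(h,\omega)=u(I,\omega)$. Each evaluation uses a fresh seed and a polynomial time limit. Given $B$, $a$ and the model, let $P_1$ and $P_0$ be the means of $\chi(\rho_\theta)$ in the LWE and uniform cases.

Suppose the model is $n^c$-efficient and $\eta\le n^{-c'}$. Prop 2(b) gives $P_1\ge1-\delta$. For $h$ Haar in $H$, the law of $h\,u(I,\omega)$ is $H$-invariant, while that of $h\,u(h,\omega)$ is within $\delta$ of $p_1$. So $p_1$ is within $\delta+1-P_0$ of an $H$-invariant law. A model as described in (b) must therefore have $P_1-P_0\ge\delta$.

Now generate $\theta'$ from $B$ with a fresh secret and fresh errors, and draw independent Haar elements $h,h'\in H$. Accept with probability $(1+V)/2$, where

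$$V=(\chi(\rho_\theta)-\chi(h))\,(\chi(\rho_{\theta'})-\chi(h')).$$

For every returned program, the conditional mean of $V$ is zero in the uniform case and $(P_1-P_0)^2$ in the LWE case. The advantage is thus at least $\delta^2/2$ times the algorithm's success probability. That probability must be negligible.

For the last assertion, consider the points that are within $1/2$, in every complex coordinate, of some point of $G_a\mathbf 1$. This set has $\pi_a$-mass at least $1-me^{-n^2/8}$. For each orbit point, every phase must lie in one sixth of the circle. Its mass under an $H$-invariant law is therefore at most $2^N6^{-m}$.

**(c)** We use a gadget trapdoor in the manner of Micciancio and Peikert (2012). Split $a=(\bar a,a')$ into $2N$ and $N$ entries, and set $q=(2^{-N},2^{1-N},\dots,1/2)$.

The nonempty subset sums of $\bar a$ are uniform and pairwise independent, because two distinct nonzero binary rows have a $2\times2$ minor equal to $\pm1$. By Chebyshev's inequality, a given value is missed with probability at most $2^{1-N}$. Except with probability $N2^{1-N}$, there is therefore a binary matrix $T$ with $a'+T\bar a\equiv q\pmod1$.

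Let $P$ be the binary matrix with $\bar a=Pq$. Define $(Ju)_i=2u_i-u_{i+1}$, with $u_{N+1}=0$, and

$$S(\bar\theta,\theta')=(\bar\theta-Pu,\ Ju),\qquad u=\theta'+T\bar\theta.$$

Then $S$ is a nonsingular integer matrix with entries $O(N)$. The vector $Ju$ is integral exactly when $u\equiv kq$ for an integer $k$. Hence $S\theta$ is integral exactly when $\theta\equiv ka$ for an integer $k$.

For $y\in\mathbb C^m$ with phases $2\pi\theta$, define $k(y)=\rho_{S^{-1}\lfloor S\theta\rceil}$, where $\lfloor\cdot\rceil$ takes nearest integers. This map takes values in $G_a$ and is equivariant. It is locally constant unless some $y_j$ vanishes or some entry of $S\theta$ is a half-integer. For Gaussian $y$, the vector $S\theta$ is uniform modulo one. With probability $1-O(\delta)$, both exceptional sets are avoided by a margin $\delta/m$. As $S$ has polynomial entries, $k$ is an aligner.

With $T$ included in the description of the group, Appx A.5 and Prop 1 give the required model. ∎

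### A.7 Proof of Proposition 4

**(a)** The event that the output coordinates are in even order has $\pi$-probability $1-o(1)$. Its probability under any $S_n$-invariant law is at most $1/2$. So $p_1$ is at least $1/7$ from all such laws.

Let $F$ and $F'$ be $S_\varepsilon f$ formed with $A_n$ and $S_n$, respectively, where $\varepsilon\le1/n$. Started from $N(0,(1+\varepsilon^2)I)$, the drift $F'$ has $S_n$-invariant marginals. Lemma 3 and Fact 2 give

$$1\lesssim\sqrt\Delta+\int_0^1\mathbb E|F-F'|^2(\hat y_t,t)\,dt.\tag{2}$$

The difference between the two group averages is $\frac1{n!}\sum_{\kappa\in S_n}\mathrm{sgn}(\kappa)(\cdot)$. Apply it to a wave $c\,e^{i\langle w,y\rangle}$, and let $w_j,y_l$ denote the rows on which permutations act. Up to a unit phase, each coordinate of

$$\sum_\kappa\mathrm{sgn}(\kappa)\,\kappa^\top c\,e^{i\langle w,\kappa y\rangle}$$

is the determinant of $(e^{i\langle w_j,y_l\rangle})_{l,j}$ with one row multiplied entrywise by entries of $c$. Hadamard's inequality bounds it by $|c|n^{n/2}$. The wave thus contributes $\lesssim|c|/W_n$.

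Now fix $|y|\le1/\varepsilon$ and an activation $\phi$. Truncate $\phi$ to $[-2/\varepsilon,2/\varepsilon]$, which leaves $L^1$ norm at most $12\varepsilon^{-2}$. After Gaussian smoothing, Fourier inversion writes it as an integral of waves with total coefficient mass $O(\varepsilon^{-3})$. On $[-1/\varepsilon,1/\varepsilon]$, truncation changes the smoothed activation by $O(\varepsilon^{-1}e^{-\varepsilon^{-4}/4})=O(\varepsilon^{-1}/n!)$. Summing over the units of a drift of weight $W$ gives

$$|F-F'|(y,t)\lesssim\varepsilon^{-3}W/W_n.$$

By (1) and the fourth moment bound, the region $|y|>1/\varepsilon$ contributes $\lesssim\varepsilon^2$ to (2). Hence

$$1\lesssim\sqrt{\eta+\sqrt\varepsilon}+(\varepsilon^{-3}W/W_n)^2.$$

Taking $\varepsilon$ to be a sufficiently high power of $1/K$, and $C$ large, proves (a).

**(b)** Define

$$D(x)=n^{-n/2}\prod_{j<l}2\sin\frac{\pi(x_l-x_j)}n.$$

By the Vandermonde formula, $D$ equals $n^{-n/2}\det(e^{2\pi iv_jx_l/n})$ times a constant of modulus one. Expanding the determinant shows that $\nabla D$ has weight at most $\pi\sqrt n\,W_n$. Hadamard's inequality bounds each partial derivative of order $j$ by $\pi^j$. Moreover,

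$$\nabla D(\kappa x)=\mathrm{sgn}(\kappa)\,\kappa\nabla D(x).$$

At $v$ the matrix has orthogonal rows, so $D(v)=1$. The identity $\prod_{l=0}^{n-1}2\sin(\theta+\pi l/n)=2\sin n\theta$ then gives

$$D(v+ue_1)=\frac{\sin\pi u}{n\sin(\pi u/n)}.$$

At $v^*=v+e_1$, the factor involving $x_2-x_1$ vanishes. Differentiating at $u=1$ therefore yields

$$\nabla D(v^*)=\beta(e_2-e_1),\qquad\beta=\frac{\pi}{n\sin(\pi/n)}\ge1.$$

Let $\tau$ be a small inverse polynomial, and let clip denote projection onto $[-1,1]$. Use the following phases, with $g=\tau^3$ in the first four:

1. Sort, with $f_i=\tau^{-1}\big(\tfrac12\sum_j\mathrm{clip}((x_i-x_j)/\tau^2)-x_i\big)$.
2. Merge the two smallest coordinates, with $f_i=\tau^{-1}\mathrm{ReLU}(v_2-x_i)$.
3. Separate them, with $f=\tau\nabla D$.
4. Repeat phase 1.
5. Use zero drift and $g=1/n$.

Every phase is $A_n$-equivariant, and the weight is as claimed. In each phase $\langle x,f\rangle\le n^{O(1)}(1+|x|)$, so Itô's formula gives polynomial fourth moments.

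Let $x_0$ have the order of $\kappa v$, so that $\kappa$ is uniform in $S_n$. With probability $1-O(n^2\tau)$, its gaps are at least $\tau$, and all coordinates of $x_0$ and of the Brownian path are at most $1/\tau$ in magnitude. We work on this event.

While the gaps exceed $\tau^2$, the first drift is $(\kappa v-x)/\tau$. Its noiseless path is a segment with gaps at least $\tau$, and noise changes each coordinate by $O(\tau^2)$. Phase 1 therefore ends at $\kappa v+O(\tau^2)$.

The scalar drifts in phase 2 are nonincreasing and do not amplify errors. That phase ends at $\kappa v^*+O(\tau^2)$.

By the derivative bounds, phase 3 ends at

$$\kappa\big(v^*+\tau\beta\,\mathrm{sgn}(\kappa)(e_2-e_1)\big)+O(n^2\tau^2).$$

Its gaps are at least $\tau$. Its order is $\kappa'=\kappa$ if $\kappa$ is even, and $\kappa'=\kappa\circ(1\,2)$ otherwise. Thus $\kappa'$ is uniform in $A_n$. Phase 4 ends at $\kappa'v+O(\tau^2)$, and phase 5 gives total TV error $O(n^2\tau)$.

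**(c)** We use the random subproducts of Erdős and Rényi (1965). Draw $L=n^2$ independent uniform elements of $A_n\subset SO(n)$. Subproducts with distinct bit strings coincide with probability $1/|A_n|$. The expected $\chi^2$ divergence of the subproduct law from uniform is therefore at most $|A_n|2^{-L}$. Fix elements that achieve this bound and apply Lemma 4. ∎

## B LIMITATIONS

The results concern continuous-time models with a Gaussian prior and isotropic noise of at least inverse polynomial size. They do not cover deterministic flows or noise-free conditioning variables. Auxiliary coordinates may carry copies of the given representation or the trivial one. Adding other representations changes the canonicalization problem. Prop 3(b) depends on LWE, while all other results are unconditional. The hard groups are exponentially large, so the results indicate no obstacle for the flips and quarter turns used by Lu et al.
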